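# A Weyl Law for Randomized Neural Networks: Sharp Thresholds for the Sampling Range and the Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which oscillations a randomized neural network (RaNN) with a localized activation can represent. The network has $N$ neurons, its hidden parameters are drawn independently from a set of scale $M$, and its output weights are fitted with tolerance $e^{-L}$, where $1\ll L\ll M$. We prove that the fit acts asymptotically as the cutoff to an explicit deterministic region of phase space. This gives the limiting error for oscillatory targets and the limiting numerical rank. In particular, a plane wave is resolved when $N$ and $M$ exceed two explicit thresholds, and it is not resolved when either falls below its threshold. Both constants are exact. The threshold for $M$ is the marginal cost of an optimal assignment of random slopes to frequencies. A partition of unity (PoU) into congruent cubes lowers this threshold and leaves the required number of neurons unchanged.

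## 1. Introduction

A randomized neural network draws its hidden parameters once and computes only its output weights. Networks of this kind, also called extreme learning machines [13] or random feature models [8], reduce a linear PDE to a linear least-squares problem. Their accuracy is sensitive to the range of the hidden parameters, which is usually chosen by numerical search [9].

Their approximation theory has concentrated on orders of convergence. The Monte Carlo argument of Barron [4] gives rates up to $N^{-1/2}$, and leverage scores give faster ones at the cost of logarithmic oversampling [2, 19]. Fu and Wang [10] show that independent tanh neurons with a common slope of order $\kappa/\log\kappa$ capture frequencies up to $\kappa$, with polynomially bounded weights, once $N\gtrsim\kappa^d\log\kappa$. Optimal Sobolev orders for deterministic parameters are obtained in [6, 10, 17]. In the other direction, ill-conditioning makes a shallow network a low-pass filter [21], and Ming and Yu [19] prove exponential upper bounds for the singular values of tanh features. We know of no result that locates the cutoff of a random network exactly.

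Bi and Deng [5] sample the parameters uniformly from $\{|A|\le M/(2R),\ |B|\le M\}$ and compute with the activation $\tanh(t+\frac12)-\tanh(t-\frac12)$. In their Helmholtz experiments the favorable $M$ depends on both the wavenumber and $N$, and it drops when a PoU is introduced. They note that their analysis yields no explicit rule for $M$. This leads to our question: *given $N$, $M$ and the solver tolerance, exactly which waves does the sampled network represent, and where in the domain?*

For their network, the answer for the wave $e^{i\kappa e\cdot x}$ on a convex domain $\Omega$ is given by the thresholds

$$
N_*=\frac{4R(d+1)v_d}{d}\Big(\frac{\kappa}{2\pi}\Big)^d\sup_t|\Omega\cap\{e\cdot x=t\}|,\qquad
M_*=\frac{\pi R\kappa}{L}\int_0^1\Big(1-\frac{N_*}{N}(1-v^d)\Big)^{-\frac1{d+1}}dv, \tag{1.1}
$$

where $v_d$ is the volume of the unit ball. Our contributions are the following.

1. We compute the limiting least-squares error for general oscillatory targets, and the limiting numerical rank (Theorem 3.5). Independent sampling costs no logarithmic factor.
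2. We deduce a criterion for $M$ that is both necessary and sufficient, up to the case of equality (Corollary 4.1). The integral in (1.1) tends to $1$ for very wide networks, as the decay of $\widehat\sigma$ would predict. It rises to $d+1$ as $N$ decreases to $N_*$.
3. We quantify what is gained by a PoU and by a change of the bias distribution (Section 4).

The proof splits the neurons into small groups with nearly equal hyperplanes. Each group is expanded in a local Fourier system akin to ridgelets [7], and its modes are counted as in tomographic sampling [20]. This produces a random matrix with exponentially graded entries. The link between such matrices and assignment problems comes from tropical linear algebra [1, 12]. We control cancellations by a Mahler-measure inequality [18] and locate the column space by a determinantal identity [15]. Finally, we pass from traces to individual targets by the group averaging that underlies the continuous wavelet transform [11].

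Section 2 fixes notation, Section 3 proves the main theorem, and Section 4 derives the thresholds. Section 5 concludes.

## 2. Preliminaries

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is bounded, open and convex. The positive constants $c,C$ do not depend on $N$. We write $\widehat f(s)=\int f(t)e^{-is\cdot t}dt$ and $k=N^{1/d}$.

### 2.1. Randomized neural networks

Let $\phi_i(x)=\sigma(A_i\cdot x+B_i)$ and $\Phi W=U_W=\sum_{i=1}^NW_i\phi_i$, with $W\in\mathbb C^N$. For a target $u$, let $W^*$ attain

$$
\mathcal E(u)=\min_W\ \|u-U_W\|_{L^2(\Omega)}^2+\lambda|W|^2,\qquad \lambda=e^{-2L}/M. \tag{2.1}
$$

A typical neuron that crosses $\Omega$ has squared norm of order $1/M$. Thus $e^{-L}$ is the tolerance for normalized neurons.

Put $Q=\lambda(\Phi\Phi^*+\lambda)^{-1}$ and $P=1-Q$ on $L^2(\Omega)$, and extend both by zero to $L^2(\mathbb R^d)$. We use three elementary facts.

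- **(R1)** We have $u-U_{W^*}=Qu$ and $\mathcal E(u)=\langle Qu,u\rangle$. The value $\mathcal E(u)$ does not increase if we add neurons, shrink $\Omega$ or decrease $\lambda$.
- **(R2)** Deleting $j$ neurons increases $Q$ by a positive operator of rank at most $j$ and trace at most $j$.
- **(R3)** The trace of $P$ is at most $\sum_i\|\phi_i\|^2/\lambda$. It is subadditive in the set of neurons, since $\operatorname{tr}X(X+Y+\lambda)^{-1}\le\operatorname{tr}X(X+\lambda)^{-1}$ for $X,Y\ge0$.

### 2.2. Neurons and hyperplanes

Write $H(e,t)=\{x:e\cdot x=t\}$ for $e\in S^{d-1}$. Hyperplanes carry the measure
$$\int f\,dH=\tfrac12\int_{S^{d-1}}\int_{\mathbb R}f(H(e,t))\,dt\,de.$$
Let $\mathbb H_\Omega$ be the open set of hyperplanes that meet $\Omega$. For even $\sigma$, a neuron equals $\sigma(Ma\operatorname{dist}(x,H))$, where $a=|A|/M$ is its *slope* and $H=\{A\cdot x+B=0\}$.

Phase space is $\mathcal X=\Omega\times(\mathbb R^d\setminus\{0\})$. For $(x,\xi)\in\mathcal X$ put $H_{x,\xi}=x+\xi^\perp$. Define
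$$\nu(H)=\frac{2|\Omega\cap H|}{d(2\pi)^d},$$
where $|\Omega\cap H|$ is the $(d-1)$-dimensional volume. This function is positive and continuous on $\mathbb H_\Omega$. For any measurable $\zeta\ge0$, polar coordinates give

$$
(2\pi)^{-d}\big|\{(x,\xi)\in\mathcal X:|\xi|<\zeta(H_{x,\xi})\}\big|=\int_{\mathbb H_\Omega}\nu\,\zeta^d\,dH. \tag{2.2}
$$

### 2.3. Oscillatory targets

A *localizer* is an operator $T=g(x)\psi(D/k)$, where $D=-i\nabla$ and $g\in C_c^\infty(\Omega)$, $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ are real. Its symbol is $g\psi$, and its support is $\operatorname{supp}g\times\operatorname{supp}\psi$. Schur's test and Plancherel's theorem give

$$
\|[g,\psi(D/k)]\|\le C/k,\qquad \|T\|_{HS}^2=(2\pi)^{-d}N\|g\|_2^2\|\psi\|_2^2. \tag{2.3}
$$

A sequence $u_N\in L^2(\Omega)$ has the finite *semiclassical measure* $\mu$ on $\mathcal X$ if $\|u_N\|^2\to\mu(\mathcal X)$ and $\langle Tu_N,u_N\rangle\to\int g\psi\,d\mu$ for every localizer; see [23, Chapter 5].

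For example, let $\kappa/k\to s>0$, and let $S$ be real and smooth with $\nabla S\ne0$ outside a closed null set. Then $fe^{i\kappa S}$, for $f\in L^2(\Omega)$, has the measure $|f(x)|^2dx\,\delta_{\xi=s\nabla S(x)}$.

## 3. Resolution properties of RaNNs in phase space

**Assumption 1.** The activation $\sigma$ is real, even and continuous, and $|\sigma(t)|\le Ce^{-c|t|}$. Moreover, $\widehat\sigma(s)=b(s)e^{-c_\sigma|s|^\gamma}$ with $c_\sigma,\gamma>0$. Here $b(0)\ne0$, $|b(s)|\le C(1+|s|)^C$, and $\{|b|<\epsilon\}$ meets each unit interval in measure at most $C\epsilon^c$.

**Assumption 2.** The pairs $(a_i,H_i)$ are i.i.d. with a density $p$ that does not depend on $N$. There are $\beta>1$, $a_*>0$ and a positive continuous function $\rho$ on $\mathbb H_\Omega$ such that

$$
p(a,H)=\rho(H)\,\beta a_*^{-\beta}a^{\beta-1}\mathbf 1_{a<a_*}\quad\text{for }H\in\mathbb H_\Omega, \tag{3.1}
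$$
$$
p(a,H)\le Ca^{\beta-1}\mathbf 1_{a(1+\operatorname{dist}(0,H))\le C}\quad\text{for all }H. \tag{3.2}
$$

**Assumption 3.** As $N\to\infty$, we have $K:=k/M\to\infty$, $L/K^\gamma\to\theta\in(0,\infty]$ and $L/M\to0$.

**Remark 1.** Both activations proposed in [5] satisfy Assumption 1. The tanh difference has $\widehat\sigma(s)=2\pi\sin(s/2)/\sinh(\pi s/2)$, so $(c_\sigma,\gamma)=(\pi/2,1)$. The Gaussian $e^{-t^2}$ has $(c_\sigma,\gamma)=(1/4,2)$.

Under $(A,B)=Ma(e,-t)$, Lebesgue measure becomes $M^{d+1}a^d\,da\,de\,dt$. Hence, if $\Omega\subset\{|x|\le2R\}$, the uniform law of [5] satisfies Assumption 2 with

$$
a_*=\frac1{2R},\qquad \beta=d+1,\qquad \rho=\frac1{2R(d+1)v_d}. \tag{3.3}
$$

Assumption 3 allows $L$ to grow arbitrarily slowly. It includes polynomial tolerances, $L\asymp\log N$.

For $0\le\varphi<1$ and $H\in\mathbb H_\Omega$, define

$$
J(\varphi)=\int_0^1\big(1-\varphi+\varphi v^{d/\gamma}\big)^{-\gamma/\beta}dv,
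$$
$$
\zeta(H)=\sup\Big\{s>0:\ \varphi:=\frac{\nu(H)s^d}{\rho(H)}<1\ \text{ and }\ c_\sigma\Big(\frac s{a_*}\Big)^\gamma J(\varphi)<\theta\Big\}. \tag{3.4}
$$

The *load* $\varphi$ is the number of modes per neuron near $H$, up to frequency $sk$. Both constrained quantities in (3.4) are continuous and strictly increasing in $s$. Therefore $\zeta$ depends continuously on $\nu/\rho$, $a_*$ and $\theta\in(0,\infty]$. Define two open sets and a volume by

$$
\mathcal R=\{|\xi|<\zeta(H_{x,\xi})\},\qquad \mathcal R'=\{|\xi|>\zeta(H_{x,\xi})\},\qquad V=(2\pi)^{-d}|\mathcal R|.
$$

We will show that the network reproduces the part of a target that lies in $\mathcal R$ and loses the part in $\mathcal R'$. The first lemma is the algebraic core.

**Lemma 3.1.** *Let $m_1,\dots,m_{\bar n}\in\mathbb Z^d$ be distinct. Let $0\le\alpha_1\le\dots\le\alpha_{\bar n}$ and $1\le q_1\le\dots\le q_n$, where $n\le\bar n$. Let $z_1,\dots,z_n$ be independent and uniform on $[-\frac12,\frac12)^d$, and let*
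$$F_{li}=w_{li}e^{-2\pi i m_l\cdot z_i},\qquad \big|\log|w_{li}|+L\alpha_lq_i\big|\le\Delta,$$
*with deterministic $w_{li}$. Put*
$$P_F=FF^*(FF^*+e^{-2L})^{-1},\qquad G(j)=j-\sum_{l\le j}\alpha_lq_{j+1-l}\quad(0\le j\le n).$$
*Then there is a random set $I\subset\{1,\dots,\bar n\}$ with $|I|\le n$ and $\mathbb P(l\in I)=\mathbb E(P_F)_{ll}$ such that*

$$
\mathbb E\Big[\max G-G(|I|)\Big]+\mathbb E\Big[\sum_{l\in I}\alpha_l-\sum_{l\le|I|}\alpha_l\Big]\le\frac{2n}{L}\big(\Delta+\log(\bar n+1)\big). \tag{3.5}
$$

The proof is in Appendix A. Both brackets in (3.5) are nonnegative.

In the next two lemmas the neurons form a Poisson process of intensity $Np$. Here $p$ satisfies (3.1) and (3.2) but need not have mass one.

Suppose first that $\theta<\infty$, and set

$$
\ell=\min(L^2,\sqrt{LM}),\quad \ell'=\sqrt{L\ell},\quad \delta=\ell/M,\quad\delta'=\ell'/M,\quad n_0=N\delta\delta'^{\,d-1}=K^d\ell\ell'^{\,d-1}.
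$$

Then $L\ll\ell'\ll\ell\ll M$. The numbers $K,\ell,n_0$ tend to infinity and are bounded by powers of $L$.

Given $e$, $t$ and an orthonormal basis of $e^\perp$, write $x=y+(t+\tau)e$ with $y\in e^\perp\cong\mathbb R^{d-1}$. The *block* $\mathcal B$ with center $H=H(e,t)$ consists of the hyperplanes

$$
\{\tau=\delta z_d+\delta'z'\cdot y\},\qquad z=(z',z_d)\in[-\tfrac12,\tfrac12)^d.
$$

Its measure is $(1+o(1))n_0/N$. Its *slab* is $\Sigma=\{|\tau|<\delta/2\}$, and its *cap* is the set of its normal lines. A neuron of $\mathcal B$ has the form

$$
\phi(x)=\sigma\big(M\tilde a(\tau-\delta z_d-\delta'z'\cdot y)\big),\qquad \tilde a=a(1+\delta'^2|z'|^2)^{-1/2}.
$$

Fix a small $\epsilon>0$. Call this neuron *good* if $\tilde a>\epsilon a_*$, $|z|_\infty\le\frac12-\epsilon$, and $\mathcal B$ contains at most $2\rho(H)n_0$ neurons. Since $\delta'=o(\delta)$, for large $N$ a good neuron satisfies

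$$
|\phi(x)|\le Ce^{-c\epsilon^2M|\tau|}\qquad\text{for }|\tau|\ge\delta/2,\ \ |y|\le\sup\nolimits_\Omega|x|. \tag{3.6}
$$

Let $P_{\mathcal B}$ be the operator $P$ formed from all neurons of $\mathcal B$. Let $\mathcal E_{\mathcal B}$ be the functional (2.1) on $\Omega\cap\Sigma$, formed from the good neurons.

**Lemma 3.2.** *Let $\theta<\infty$. Fix a compact set $\mathbb K\subset\mathbb H_\Omega$, a function $g\in C_c^\infty(\Omega)$ and numbers $0<\zeta_1<\zeta_2\le\min_{\mathbb K}\zeta$. Put*
$$\Xi=\{\omega(e-\delta'z'):\ \zeta_1k\le|\omega|\le\zeta_2k,\ |z'|_\infty\le\tfrac12\}.$$
*Uniformly over blocks with center $H\in\mathbb K$, and with $C$ independent of $\epsilon$,*

$$
\mathbb E\operatorname{tr}P_{\mathcal B}\le\big(\nu(H)\zeta(H)^d+o(1)\big)n_0, \tag{3.7}
$$
$$
\mathbb E\int_\Xi\mathcal E_{\mathcal B}(ge^{i\xi\cdot x})\,d\xi\le(C\epsilon+o(1))\,n_0. \tag{3.8}
$$

*Proof.* By compactness it suffices to treat a sequence of blocks whose centers converge. Write $\nu,\rho,\zeta$ for the limiting values, and put $n=\rho n_0$.

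The intensity of the points $(\tilde a,z)$ differs by $o(n)$ in $L^1$ from $n\beta a_*^{-\beta}\tilde a^{\beta-1}\mathbf 1_{\tilde a<a_*}$. We can therefore couple these points with a Poisson process of the latter intensity, so that the expected size of the symmetric difference is $o(n)$. Let $(\tilde a_i,z_i)$, $i\le n'$, be the points of this second process with $\tilde a_i>\epsilon a_*$, in decreasing order of slope. Given the slopes, the $z_i$ are independent and uniform.

Let $\mathcal G$ consist of those points that are also good neurons of $\mathcal B$. In expectation, $\mathcal G$ omits at most $(C\epsilon+o(1))n$ points of either process.

**Step 1: A local Fourier expansion.** Choose a Gevrey function $0\le\chi\le1$, supported in $(-\frac12,\frac12)^{d-1}$ and equal to one for $|z'|_\infty\le\frac12-\epsilon$, with
$$|\widehat\chi(s)|\le C_\epsilon\exp(-c_\epsilon|s|^{\gamma/(\gamma+1)}).$$
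The Fourier series of $\chi(z')e^{-is\cdot z'}$ gives

$$
e^{-is\cdot z'}=\sum_{m'\in\mathbb Z^{d-1}}\widehat\chi(s-2\pi m')e^{-2\pi im'\cdot z'},\qquad |z'|_\infty\le\tfrac12-\epsilon. \tag{3.9}
$$

Fix $\vartheta\in[0,1)$. For $m=(m',j)\in\mathbb Z^d$, put $\omega_j=2\pi(j+\vartheta)/\delta$, $r_j=(1+|\omega_j|\delta')^{(d-1)/2}$ and

$$
\psi_m(x)=\delta^{-1/2}r_j\,\mathbf 1_\Sigma\,e^{i\omega_j\tau}\,\widehat\chi(\omega_j\delta'y-2\pi m').
$$

The map $\Psi c=\sum c_m\psi_m$ is bounded from $\ell^2$ to $L^2(\Omega)$, uniformly in $N$ and $\epsilon$. Indeed, different $j$ are orthogonal in $\tau$. For fixed $j$, the function $\sum_{m'}c_m\widehat\chi(\cdot-2\pi m')$ is the Fourier transform of $\chi\sum_{m'}c_me^{2\pi im'\cdot z'}$. We bound it by Plancherel's theorem if $|\omega_j|\delta'\ge1$, and in the supremum norm otherwise.

Let $Y$ be the projection of $\Omega\cap\Sigma$ to $e^\perp$. It is convex, and its volume converges to that of the limiting section. Put $h=K\sqrt{L\ell'}$, so that $L^{(\gamma+1)/\gamma}\ll h\ll k\delta'$. For a large constant $\Theta$, let

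$$
\Lambda=\{m:\ |\omega_j|\le\Theta k,\ \operatorname{dist}(2\pi m',\omega_j\delta'Y)\le h\}.
$$

Each $j$ contributes $|Y|(|\omega_j|\delta'/2\pi)^{d-1}+o((k\delta')^{d-1})$ points. Summing over $j$ gives

$$
\#\{m\in\Lambda:|\omega_j|\le sk\}=(\nu s^d+o(1))n_0,\qquad 0\le s\le\Theta. \tag{3.10}
$$

We require $\nu\Theta^d>2\rho$. For $m\in\Lambda$ and $i\le n'$, define

$$
F_{mi}=w_{mi}e^{-2\pi im\cdot z_i},\qquad w_{mi}=\frac{\widehat\sigma(\omega_j/(M\tilde a_i))}{\tilde a_i\sqrt\ell\,r_j}.
$$

Poisson summation gives, for a neuron of $\mathcal B$,

$$
\sum_{l\in\mathbb Z}e^{-2\pi i\vartheta l}\phi(y,\tau+l\delta)=\frac1{\tilde a\ell}\sum_j\widehat\sigma\Big(\frac{\omega_j}{M\tilde a}\Big)e^{i\omega_j(\tau-\delta z_d-\delta'z'\cdot y)}.
$$

For a good neuron, insert (3.9) with $s=\omega_j\delta'y$. Three kinds of terms can be discarded.

- The terms $l\ne0$, and the part of $\phi$ outside $\Sigma$, are controlled by (3.6) and $\ell\gg L$.
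- The terms with $|\omega_j|>\Theta k$ sum to $O(e^{-3L})$ if $\Theta$ is large, by Assumption 1.
- The remaining terms with $m\notin\Lambda$ sum to $O(e^{-3L})$ for $y\in Y$, by the choice of $h$.

Let $\Phi_{\mathcal G}$ and $F_{\mathcal G}$ denote the restrictions to the columns in $\mathcal G$. Since powers of $L$ are $e^{o(L)}$, we obtain

$$
\|\sqrt M\,\Phi_{\mathcal G}-\Psi F_{\mathcal G}\mathcal D\|=O(e^{-2L}),\qquad \mathcal D=\operatorname{diag}(e^{-2\pi i\vartheta z_{i,d}}). \tag{3.11}
$$

**Step 2: The assignment problem.** Put
$$\alpha_m=\frac{c_\sigma}L\Big(\frac{|\omega_j|}{Ma_*}\Big)^\gamma,\qquad q_i=(a_*/\tilde a_i)^\gamma.$$

With probability $1-o(1)$, all the numbers $|b(\omega_j/(M\tilde a_i))|$ exceed $e^{-\sqrt L}$. For $|\omega_j|\le c\epsilon M$ this follows from $b(0)\neq0$. For other $j$, the argument of $b$ at a single unordered slope has density at most $C_\epsilon$ on an interval of length at most $C_\epsilon K$. The failure probability is then at most $C_\epsilon Ke^{-c\sqrt L}$, and a union bound applies. Hence, conditionally on the slopes, Lemma 3.1 applies with $\Delta=2\sqrt L$ outside an event of probability $o(1)$. The right side of (3.5) is $o(n)$.

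Enumerate $\Lambda$ by increasing $|\omega_j|$. By (3.10) and the law of large numbers, $n'/n\to1-\epsilon^\beta$ and

$$
\alpha_l=\alpha(l/n)+o(1),\qquad q_i=(1-i/n)^{-\gamma/\beta}+o(1),\qquad \alpha(v):=\frac{c_\sigma}{\theta a_*^\gamma}\Big(\frac{\rho v}\nu\Big)^{\gamma/d}.
$$

These limits hold in probability, uniformly in $l$ and $i$. Thus $G(j)/n=\Gamma(j/n)+o(1)$ uniformly, where

$$
\Gamma(\varphi)=\varphi-\int_0^\varphi\alpha(\varphi-v)(1-v)^{-\gamma/\beta}dv.
$$

Differentiation and a change of variables give

$$
\Gamma'(\varphi)=1-\int_0^\varphi\alpha'(v)(1-\varphi+v)^{-\gamma/\beta}dv=1-\alpha(\varphi)J(\varphi).
$$

So $\Gamma$ is strictly concave. By (3.4), its maximizer on $[0,1-\epsilon^\beta]$ is
$$\varphi_*=\min(\nu\zeta^d/\rho,\ 1-\epsilon^\beta).$$

The first term of (3.5) now gives $|I|/n\to\varphi_*$ in probability. The second bracket is at least $\sum_{l\le|I|,\,l\notin I}(\alpha_{|I|}-\alpha_l)$. Since $\alpha$ is strictly increasing, $I$ omits only $o(n)$ of the first $|I|$ indices. As $\#\Lambda=O(n)$, it follows that

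$$
\mathbb E\sum_{l\le\varphi_*n}\big(1-(P_F)_{ll}\big)+\mathbb E\sum_{l>\varphi_*n}(P_F)_{ll}=o(n). \tag{3.12}
$$

**Step 3: Proof of (3.7).** The sum of the eigenvalues of $P_F$ beyond the largest $\lfloor\varphi_*n\rfloor$ is at most the second sum in (3.12).

Let $f(s)=s^2/(1+s^2)$. For $C\ge1$ we have $f(Cs+s')\le2C^2f(s)+2s'^2$. By (3.11) and Weyl's inequality for singular values, the $l$-th eigenvalue of the operator $P$ formed from $\mathcal G$ is at most $C$ times that of $P_F$, plus $o(1)$. Its expected trace is therefore at most $(\varphi_*+o(1))n$. Restore the omitted neurons by (R2) and let $\epsilon\to0$.

**Step 4: Proof of (3.8).** Put $Q'=1-P_{F_{\mathcal G}}$. Substituting $W=\sqrt M\mathcal D^{-1}W'$ in (2.1) and using (3.11) gives
$$\mathcal E_{\mathcal B}(\Psi c)\le C\langle Q'c,c\rangle\qquad(c\in\mathbb C^\Lambda).$$
Since $\zeta_2\le\zeta$, (3.10), (3.12) and (R2) give

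$$
\mathbb E\sum_{|\omega_j|\le\zeta_2k}Q'_{mm}\le(C\epsilon+o(1))n. \tag{3.13}
$$

Take $\xi=\omega_j(e-\delta'z')\in\Xi$. Define $c$ to be zero except in the rows $m=(m',j)$, where

$$
c_m=\delta^{1/2}r_j^{-1}g(y_m,0)e^{-2\pi im'\cdot z'},\qquad y_m=2\pi m'/(\omega_j\delta').
$$

If $c_m\ne0$, then $y_m\in Y$, so $m\in\Lambda$. Suppose $|z'|_\infty\le\frac12-\epsilon$. By (3.9), the Lipschitz continuity of $g$ and the decay of $\widehat\chi$,
$$|\Psi c-e^{-i\omega_jt}ge^{i\xi\cdot x}|\le C\delta+C_\epsilon/(k\delta')=o(1)\quad\text{on }\Sigma.$$
For the other $z'$, which have measure $O(\epsilon)$, we use $\mathcal E_{\mathcal B}(ge^{i\xi\cdot x})\le C\delta$. Integration over the whole cube removes the off-diagonal entries of $Q'$, so

$$
\int\mathcal E_{\mathcal B}(ge^{i\xi\cdot x})\,dz'\le C\delta(k\delta')^{1-d}\sum_{m'}Q'_{mm}+(C\epsilon+o(1))\delta.
$$

Now $d\xi=|\omega\delta'|^{d-1}d\omega\,dz'$ and $d\omega=(2\pi/\delta)d\vartheta$. Sum over $j$, apply (3.13) and integrate in $\vartheta$. Since $\delta|\Xi|\le Cn_0$, bounded convergence gives (3.8). ∎

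**Lemma 3.3.** *Let $\theta\in(0,\infty]$, and let $T$ be a localizer.*

*(a) If $\operatorname{supp}T\subset\mathcal R$, then $\mathbb E\operatorname{tr}(T^*QT)=o(N)$. For this, (3.1) is needed only near the hyperplanes $H_{x,\xi}$ with $(x,\xi)\in\operatorname{supp}T$.*

*(b) If $\operatorname{supp}T\subset\mathcal R'$, then $\mathbb E\operatorname{tr}(T^*PT)=o(N)$.*

*(c) Both $N^{-1}\operatorname{tr}P$ and $N^{-1}\operatorname{tr}P^2$ tend to $V$ in probability.*

*Proof.* Cover the space of normal lines by caps whose total measure exceeds that of the space by $o(1)$. Such a cover is obtained from slightly overlapping cubical grids in small, almost isometric charts. With each cap we use the blocks with $t\in\delta\mathbb Z$.

(a) If $\theta=\infty$, replace $L$ by $\theta'K^\gamma$ with $\theta'$ large and use (R1). So assume $\theta<\infty$. After splitting $T$ into finitely many localizers, we may assume that $\zeta_1<|\xi|<\zeta_2<\zeta(H_{x,\xi})$ on its support. We have

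$$
\operatorname{tr}(T^*QT)=(2\pi)^{-d}\int\psi(\xi/k)^2\,\mathcal E(ge^{i\xi\cdot x})\,d\xi.
$$

For large $N$, each $\xi\in k\operatorname{supp}\psi$ lies in the set $\Xi$ of some cap. Let $\mathcal B_l$ be the blocks of that cap whose slabs $\Sigma_l$ meet $\operatorname{supp}g$. Their centers are within $o(1)$ of the hyperplanes named in (a), so Lemma 3.2 applies to them.

Let $W^l$ attain $\mathcal E_{\mathcal B_l}(ge^{i\xi\cdot x})$. By (3.6) and Young's inequality,

$$
\Big\|\sum_l\mathbf 1_{\Omega\setminus\Sigma_l}U_{W^l}\Big\|^2\le C\delta n_0e^{-c\epsilon^2\ell}\sum_l|W^l|^2\le\lambda\sum_l|W^l|^2.
$$

The slabs are disjoint, so $\mathcal E(ge^{i\xi\cdot x})\le3\sum_l\mathcal E_{\mathcal B_l}(ge^{i\xi\cdot x})$. There are $O(N/n_0)$ blocks in total. Sum (3.8) over them and let $\epsilon\to0$.

(b), (c) We first prove

$$
\mathbb E\operatorname{tr}P\le(V+o(1))N. \tag{3.14}
$$

Fix a compact $\mathbb K\subset\mathbb H_\Omega$ and $\epsilon>0$. By (R3) we may treat three classes of neurons separately.

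- Those with $H\in\mathbb K$ contribute at most $(V+o(1))N$. For $\theta<\infty$ this follows by summing (3.7) and using (2.2). For $\theta=\infty$ we count these neurons, because then $\nu\zeta^d=\rho$.
- Those with $a\ge\epsilon$ and $\operatorname{dist}(H,\Omega)\ge\epsilon$ contribute at most $CMe^{2L-c\epsilon^2M}=o(1)$ each.
- The expected number of the others is an arbitrarily small multiple of $N$, if $\mathbb K$ is large and $\epsilon$ is small.

This proves (3.14).

Next choose localizers $T_1,\dots,T_q$ of norm at most one, with disjoint supports in $\mathcal R$, such that $\sum_j\|T_j\|_{HS}^2\ge(V-\epsilon)N$. Let $T_0$ be the localizer in (b), scaled to have norm at most one. By (2.3), $\|T_i^*T_j\|\to0$ for $i\ne j$. Hence $\|\sum_{j\ge0}T_jT_j^*\|\le1+o(1)$, and

$$
\sum_{j\ge0}\operatorname{tr}(T_j^*P^rT_j)\le(1+o(1))\operatorname{tr}P^r,\qquad r=1,2.
$$

We have $P\ge P^2\ge\mathbf 1_\Omega-2Q$. By (a), the terms with $j\ge1$ therefore sum to at least $(V-\epsilon)N$, minus a nonnegative random variable of mean $o(N)$. Comparing with (3.14) and letting $\epsilon\to0$ proves both claims. ∎

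We now return to $N$ i.i.d. neurons. A trace bound controls only most targets. The next lemma uses the action of similarities on neurons to control every prescribed target.

**Lemma 3.4.** *If $\operatorname{supp}T\subset\mathcal R$, then $\|T^*(\mathbb EQ)T\|\to0$. If $\operatorname{supp}T\subset\mathcal R'$, then $\|T^*(\mathbb EP)T\|\to0$.*

*Proof.* Choose a localizer $\widetilde T$, supported in the same open set as $T$, whose two factors equal one near the supports of $g$ and $\psi$.

Let $\mathcal Ax=rOx+v$, with $O\in SO(d)$, be a similarity near the identity, and put $\pi_{\mathcal A}u=r^{d/2}u\circ\mathcal A$. Composition with $\mathcal A$ turns (2.1) into the same problem for $\pi_{\mathcal A}u$ on $\mathcal A^{-1}\Omega$. The penalty becomes $r^{-d}\lambda$, and the density becomes $p_{\mathcal A}(a,H)=p(a/r,\mathcal AH)$.

We compare all these problems with one Poisson problem that does not depend on $\mathcal A$. For small $\epsilon$, put

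$$
p^\pm(a,H)=(1\pm\epsilon)\rho(H)\beta a_*^{-\beta}a^{\beta-1}\mathbf 1_{a<(1\pm\epsilon)a_*}.
$$

*First case.* Take the $\epsilon$-neighborhood of $\Omega$ as the domain and $2\lambda$ as the penalty. Use the intensity $Np^-$ on a neighborhood, relatively compact in $\mathbb H_\Omega$, of the hyperplanes of $\operatorname{supp}\widetilde T$, and zero elsewhere. Let $E$ be the expectation of $Q$ for this problem.

*Second case.* Take a convex open set $\Omega^-\Subset\Omega$ within Hausdorff distance $\epsilon$ of $\Omega$ as the domain and $\lambda/2$ as the penalty. Use the intensity $Np^+$ on $\mathbb H_{\Omega^-}$. Elsewhere use $N$ times the right side of (3.2), with a larger constant. Let $E$ be the expectation of $P$ for this problem.

By the continuity of $\zeta$ in its data, we can fix $\epsilon$ so that Lemma 3.3 applies to $\widetilde T$ in the comparison problem. Thus

$$
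\operatorname{tr}(\widetilde T^*E\widetilde T)=o(N). \tag{3.15}
$$

Let $\mathcal A$ range over a sufficiently small fixed neighborhood $\mathcal N$ of the identity. The comparison intensity is then at most $(1-\epsilon/2)Np_{\mathcal A}$ in the first case, and at least $(1+\epsilon/2)Np_{\mathcal A}$ in the second. By thinning, there is a coupling under which, with probability $1-o(1)$ uniformly in $\mathcal A$, the transformed sample contains the Poisson process in the first case and is contained in it in the second.

Let $u=Tf$ with $\|f\|\le1$. Write $X=Q$ in the first case and $X=P$ in the second. The function $\pi_{\mathcal A}u$ is supported in both $\mathcal A^{-1}\Omega$ and the comparison domain. Also $\widetilde T\pi_{\mathcal A}u=\pi_{\mathcal A}u+O(1/k)$ by (2.3). Hence (R1) gives

$$
\mathbb E\langle Xu,u\rangle\le\langle\widetilde T^*E\widetilde T\pi_{\mathcal A}u,\pi_{\mathcal A}u\rangle+o(1),\qquad\mathcal A\in\mathcal N, \tag{3.16}
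$$

uniformly in $f$ and $\mathcal A$.

We average over $\mathcal N$. For $w\in L^2(\mathbb R^d)$, Plancherel's theorem gives

$$
\int_{\mathbb R^d}|\langle\pi_{\mathcal A}u,w\rangle|^2dv=(2\pi)^{-d}\int|\widehat u(O\xi/r)|^2|\widehat w(\xi)|^2d\xi.
$$

The integral of $|\widehat u(O\xi/r)|^2$ over $O\in SO(d)$ and $r\in[\frac12,2]$ is at most $C|\xi|^{-d}\|u\|^2$. If $w$ lies in the range of $\widetilde T^*$, then $\widehat w$ is supported in $|\xi|\ge ck$. For such $w$, the average of $|\langle\pi_{\mathcal A}u,w\rangle|^2$ over $\mathcal N$ is at most $CN^{-1}\|u\|^2\|w\|^2$.

Apply this to the eigenvectors of $\widetilde T^*E\widetilde T$ with nonzero eigenvalue. The average of the right side of (3.16) is at most $CN^{-1}\operatorname{tr}(\widetilde T^*E\widetilde T)+o(1)$, which tends to zero by (3.15). ∎

We write $o_{\mathbb P}(1)$ for a quantity that tends to zero in probability.

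**Theorem 3.5 (Weyl law).** *Let Assumptions 1–3 hold. For every deterministic sequence $u_N$ with semiclassical measure $\mu$,*

$$
\mu(\mathcal R')-o_{\mathbb P}(1)\le\|u_N-U_{W^*}\|_{L^2(\Omega)}^2\le\mathcal E(u_N)\le\mu(\mathcal X\setminus\mathcal R)+o_{\mathbb P}(1). \tag{3.17}
$$

*In particular, if $\mu\{|\xi|=\zeta(H_{x,\xi})\}=0$, the squared error converges in probability to $\mu(\mathcal R')$. Moreover, in probability,*

$$
\frac1N\#\{\text{eigenvalues of }\Phi^*\Phi\text{ larger than }\lambda\}\longrightarrow\frac{|\mathcal R|}{(2\pi)^d}=\int_{\mathbb H_\Omega}\nu\,\zeta^d\,dH. \tag{3.18}
$$

*Proof.* Let $T$ be a finite sum of localizers supported in $\mathcal R$, with total symbol $\mathfrak a$. Since $Q^2\le Q$, Lemma 3.4 gives $PTu_N=Tu_N+o_{\mathbb P}(1)$. Using (2.3), we obtain

$$
\|Pu_N\|^2\ge2\operatorname{Re}\langle Pu_N,Tu_N\rangle-\|Tu_N\|^2=\int(2\mathfrak a-\mathfrak a^2)\,d\mu+o_{\mathbb P}(1).
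$$

Such symbols approximate $\mathbf 1_{\mathcal R}$ in $L^2(\mu)$, so $\|Pu_N\|^2\ge\mu(\mathcal R)-o_{\mathbb P}(1)$. The same argument with $Q$ and $\mathcal R'$ gives $\|Qu_N\|^2\ge\mu(\mathcal R')-o_{\mathbb P}(1)$. Now (3.17) follows from
$$\|Qu\|^2\le\langle Qu,u\rangle\le\|u\|^2-\|Pu\|^2.$$

The count in (3.18) is the number of eigenvalues of $P$ above $\frac12$. It differs from $\operatorname{tr}P$ by at most $2\operatorname{tr}(P-P^2)$, so Lemma 3.3(c) proves (3.18) for the Poisson process. That process can be coupled with the i.i.d. sample so that they differ by $O(\sqrt N)$ neurons in expectation. By interlacing, each neuron changes the count by at most one. ∎

**Remark 2.** The lower bound does not depend on the solver. By (3.17), simultaneously for all $W$,
$$\|u_N-U_W\|^2\ge\mu(\mathcal R')-\lambda|W|^2-o_{\mathbb P}(1).$$
It therefore applies to weights obtained from any physics-informed loss.

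**Remark 3.** Suppose that $\mu$ does not charge $\{|\xi|=\zeta\}$. Then $\langle PQu_N,u_N\rangle\to0$ in probability. The spectral projector $\Pi=\mathbf 1_{P>1/2}$ satisfies $(\Pi-P)^2\le PQ$. Hence the truncated singular value decomposition with cutoff $\sqrt\lambda$ has the same limiting error.

## 4. Selection of the sampling parameters

### 4.1. Thresholds for plane waves

For $u=e^{i\kappa e\cdot x}$, put
$$N_*=\kappa^d\sup_t(\nu/\rho)(H(e,t)),$$
where the supremum is over hyperplanes that meet $\Omega$.

**Corollary 4.1.** *Let Assumptions 1–3 hold, and let $N_*/N\to\varphi\in(0,\infty)$. For $\varphi<1$, put*

$$
M_*=\frac\kappa{a_*}\Big(\frac{c_\sigma J(\varphi)}L\Big)^{1/\gamma}.
$$

1. *If $\varphi<1$ and $\lim M/M_*>1$, then $\|u-U_{W^*}\|_{L^2(\Omega)}\to0$ in probability.*
2. *If $\varphi>1$, or if $\varphi<1$ and $\lim M/M_*<1$, there is $c>0$ such that, with probability tending to one, $\|u-U_W\|_{L^2(\Omega)}\ge c$ for every $W$ with $|W|\le c\sqrt M e^L$.*

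*Proof.* The ratio $\kappa/k$ has a limit $s>0$, and $\mu=dx\,\delta_{\xi=se}$. For $\varphi<1$,
$$(M/M_*)^\gamma\to\frac{\theta}{c_\sigma(s/a_*)^\gamma J(\varphi)}.$$
In case 1, both inequalities in (3.4) hold for every $H(e,t)\in\mathbb H_\Omega$, so $\mu$ is carried by $\mathcal R$. In case 2, one of them is strictly reversed on an interval of offsets $t$, so $\mu(\mathcal R')>0$. Apply Theorem 3.5 and Remark 2. ∎

Inserting (3.3) and $(c_\sigma,\gamma)=(\pi/2,1)$ gives (1.1). For uniform sampling, $J$ increases from $J(0)=1$ to
$$J(1^-)=\int_0^1v^{-d/(d+1)}dv=d+1.$$
The factor $J$ has a direct meaning. A very wide network can rely on its steepest neurons. A network near the threshold must also use its flat neurons, and adding a mode then moves every neuron to a higher frequency.

### 4.2. RaNNs with a PoU

Split a cube into $q^d$ congruent cells, with $q$ fixed. On each cell use the indicator function and the affinely scaled neurons of [5], and regularize in reference coordinates. The approximation problem decouples, and each cell sees the wavenumber $\kappa/q$.

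By (1.1), the total neuron threshold is $q^dN_*(\kappa/q)=N_*(\kappa)$. At the same total number of neurons, the threshold for $M$ is divided by $q$. This holds whether the cells share their random parameters or not. It is a sharp form of the scaling mechanism proposed in [5].

The neuron threshold can instead be lowered through the biases. Keep $A$ uniform in its ball and put $B=-A\cdot X$, with $X$ independent and uniform in $\Omega$, an idea that goes back to [14]. Then $\beta=d$ and $\rho(H)=2|\Omega\cap H|/(dv_d|\Omega|)$. In every direction, $N_*$ becomes Landau's count [16],
$$N_{\rm L}=v_d|\Omega|(\kappa/2\pi)^d.$$

This count is optimal. An orthogonal projector $\Pi$ of rank $N$ satisfies $\int\|\Pi e^{i\xi\cdot x}\|^2d\xi=(2\pi)^dN$. Hence resolving the waves $|\xi|\le\kappa$, even on average, requires $N\ge(1-o(1))N_{\rm L}$. For this purpose the density of hyperplanes should be proportional to the section volume, rather than uniform as in [5, 22].

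### 4.3. Examples

Both examples use $d=2$, $R=1$, uniform sampling and the tanh difference.

**Example 1.** On the reference square $(-1,1)^2$, the worst direction is diagonal, and
$$N_*=3\sqrt2\,\kappa^2/\pi\approx4.24\,N_{\rm L}.$$
Just above this threshold the range must be about $3\pi\kappa/L$. At $N=2N_*$ it need only exceed $J(\frac12)\pi\kappa/L\approx1.16\,\pi\kappa/L$.

The radial wave $e^{i\kappa|x|}$, of the type used in the Helmholtz test of [5], has the same thresholds, since the tangent lines of its fronts come arbitrarily close to the diagonals.

In general dimension, Ball's theorem [3] states that the largest hyperplane section of the unit cube has volume $\sqrt2$. For $R\ge\sqrt d/2$, the worst ratio $N_*/N_{\rm L}$ on $(-1,1)^d$ is therefore $2\sqrt2R(d+1)/d$.

**Example 2.** On the unit disc, $N_*=3\kappa^2/\pi$. Let $\theta=\infty$ and $N/N_*\to\varsigma\in(0,1)$. The plane wave is lost on the central strip $|e\cdot x|<\sqrt{1-\varsigma^2}$, where the chords are long. The relative squared error converges to
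$$\frac2\pi\Big(\arccos\varsigma+\varsigma\sqrt{1-\varsigma^2}\Big).$$

## 5. Conclusion

A RaNN with a localized activation resolves the phase-space region defined by (3.4). Near each hyperplane there must be at least as many neurons as modes, and the marginal cost of assigning slopes to frequencies must stay below $L$. These conditions give exact thresholds for $N$ and $M$.

The result is asymptotic and requires $M\gg L$, so it does not cover the values $M\approx1$–$2$ used in the experiments of [5]. It concerns $L^2$ approximation of a prescribed sequence of targets. It gives no rate and does not replace the high-accuracy uniform estimates of [10, 19]. Whether the same thresholds suffice for a physics-informed Helmholtz solver remains open.

## Appendix A. Proof of Lemma 3.1

For row and column sets $I,I'$ of equal size $j$, put $Z_{I,I'}=e^{2Lj}|\det F_{I,I'}|^2$, with $Z_{\emptyset,\emptyset}=1$. The Cauchy–Binet formula gives

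$$
Z:=\sum_{I,I'}Z_{I,I'}=\det(1+e^{2L}FF^*).
$$

Given $F$, draw $(I,I')$ with probability $Z_{I,I'}/Z$. The sum of $Z_{I,I'}$ over the pairs with $l\notin I$ is the $(l,l)$ cofactor of $1+e^{2L}FF^*$. By Cramer's rule, $\mathbb P(l\in I\mid F)=(P_F)_{ll}$.

There are at most $(\bar n+1)^{2n}$ pairs. Entropy is at most the logarithm of the number of outcomes, so

$$
\mathbb E\log Z_{I,I'}\ge\mathbb E\log Z-2n\log(\bar n+1). \tag{A.1}
$$

**Upper bound for a minor.** Let $\alpha'_1\le\dots\le\alpha'_j$ be the values of $\alpha$ on $I$, so that $\alpha'_l\ge\alpha_l$. By the rearrangement inequality and $q_i\ge1$, the sum of $\alpha_lq_i$ over any matching of $I$ with $I'$ is at least

$$
\sum_{l\le j}\alpha'_lq_{j+1-l}\ge\sum_{l\le j}\alpha_lq_{j+1-l}+\sum_{l\le j}(\alpha'_l-\alpha_l).
$$

The determinant has at most $n^n$ terms. Hence

$$
\log Z_{I,I'}\le2L\Big(G(j)-\sum_{l\le j}(\alpha'_l-\alpha_l)\Big)+2n(\Delta+\log n). \tag{A.2}
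$$

**Lower bound for $Z$.** Let $j$ maximize $G$. If $j=0$, inequality (A.3) below follows from $Z\ge1$. Otherwise let $f(z)$ be the leading $j\times j$ minor, viewed as a function of $z=(z_1,\dots,z_j)$ on the torus:

$$
f(z)=\sum_\varpi\operatorname{sgn}(\varpi)\Big(\prod_{i\le j}w_{\varpi(i),i}\Big)e^{-2\pi i\mathbf m_\varpi\cdot z},\qquad \mathbf m_\varpi=(m_{\varpi(1)},\dots,m_{\varpi(j)}).
$$

The sum is over permutations. The integer vectors $\mathbf m_\varpi$ are distinct and have the same length. Thus $\mathbf m_{\varpi'}\cdot\mathbf m_\varpi<|\mathbf m_\varpi|^2$ whenever $\varpi'\ne\varpi$.

Consequently, the highest frequency of the trigonometric polynomial $t\mapsto f(z-t\mathbf m_\varpi)$ comes from $\varpi$ alone. Jensen's formula gives

$$
\int_0^1\log|f(z-t\mathbf m_\varpi)|\,dt\ge\sum_{i\le j}\log|w_{\varpi(i),i}|.
$$

Take $\varpi(i)=j+1-i$ and average over $z$. Translation invariance and $Z\ge e^{2Lj}|f|^2$ yield

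$$
\mathbb E\log Z\ge2L\max G-2n\Delta. \tag{A.3}
$$

Combining (A.1)–(A.3) and using $n\le\bar n$ proves (3.5). ∎
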